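\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}

\title{A Short Proof of the Bias Bounds of KNN Information Estimators
for Smooth Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Lai bounded the bias of the KSG mutual information estimator
for smooth densities that may approach zero and may have unbounded
support. Their proof splits the estimator into three truncated entropy
estimators. We give a short and self-contained proof that uses neither
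truncation nor entropy estimation. We compare the estimator with a ratio
of ball probabilities, bound its bias at each point by a decreasing
function of the joint density, and integrate that function. This yields
the same rate under fewer assumptions, and also covers $k=1$. The same
elementary tools give their bias bound for the truncated KL entropy
estimator, as well as the heavy tailed versions of both results.
\end{abstract}

\section{Introduction}

Entropy and mutual information measure uncertainty and dependence in
many learning tasks, feature selection being one example~\cite{peng}.
In such tasks only samples are available, so both quantities have to be
estimated. For continuous variables, one can partition the
space~\cite{darbellay}, plug in a kernel density estimate~\cite{moon},
or work with $k$ nearest neighbor (kNN) distances. The last approach
leads to the Kozachenko--Leonenko (KL) entropy estimator~\cite{kl} and
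the Kraskov--St\"ogbauer--Grassberger (KSG) mutual information
estimator~\cite{ksg}.

The bias of these estimators is hardest to control where the density is
small, because the neighbors there are far away. For the KL estimator,
Tsybakov and van der Meulen~\cite{tsybakov} handled this in one
dimension by truncating the distances. Multivariate results under other
tail conditions appear in~\cite{delattre,berrett}. Jiao, Gao and
Han~\cite{jiao} treated H\"older densities on a torus, with no lower
bound on the density.

Less is known about the KSG estimator. Gao, Oh and Viswanath~\cite{gov}
proved its consistency, and obtained a rate for densities bounded away
from zero on their support. Gao, Kannan, Oh and Viswanath~\cite{gkov}
proved the consistency of a variant with growing $k$. Recently, Gorle
and Weissman~\cite{gorle} found the limiting bias for a Gaussian channel
whose noise vanishes as the sample size grows. For a fixed smooth
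density that can approach zero, the rate is due to Zhao and
Lai~\cite[Theorem~4]{zl}. This is the main theorem of their paper, and
we know of no other proof of it. Their argument goes through a bias
bound for the truncated KL estimator and uses twelve lemmas in all.

This paper simplifies that analysis in two respects.

First, we prove the bound for the truncated KL estimator from one
two-sided inequality that holds at every point. The support does not
have to be divided into regions.

Second, as our main contribution, we prove the KSG bound directly,
without the KL bound. Around a point $\bz$, all three densities are
constant up to a factor of two within a radius proportional to
$\sqrt{f(\bz)}$. We use this radius in place of a truncation threshold
that depends on the sample size. Every error term is then controlled by
the number $f(\bz)$ and a single Beta random variable, and the theorem
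reduces to two one-dimensional integrals.

Section~\ref{sec:kl} treats the KL estimator, Section~\ref{sec:ksg} the
KSG estimator, and Section~\ref{sec:heavy} heavier tails. Each section
states a result, outlines its proof and compares it with earlier work.
Section~\ref{sec:conclusion} concludes. Complete proofs are in the
appendices, and the main theorem needs only Appendices~\ref{app:facts}
and~\ref{app:ksg}. The variance bounds and the minimax lower bound
of~\cite{zl} are separate results, which we do not revisit.

Throughout, $a\lesssim b$ means $a\leq Cb$. The constant $C$ may change
from line to line. It depends only on $k$, the dimensions, the norms and
the constants in the hypotheses.

\section{KL Entropy Estimator}\label{sec:kl}

Let $\bX(1),\ldots,\bX(N)$ be independent copies of a random vector
$\bX\in\mathbb{R}^{d_x}$ with pdf $f$ and entropy
$h(\bX)=-\E[\ln f(\bX)]$. Fix any norm, and let $c_{d_x}$ be the volume
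of its unit ball. Write $\epsilon(i)$ for the $k$-th smallest distance
from $\bX(i)$ to the other samples, and $\psi=\Gamma'/\Gamma$ for the
digamma function. The truncated KL estimator of~\cite{zl} is
\begin{equation*}
\hat h(\bX)=\psi(N)-\psi(k)
+\frac1N\sum_{i=1}^N\ln\left(c_{d_x}\rho(i)^{d_x}\right),
\end{equation*}
in which $\rho(i)=\min\{\epsilon(i),a_N\}$.

\begin{thm}[{\cite[Theorem~1]{zl}}]\label{thm:kl}
Fix $k\geq1$ and $A>0$, and let $a_N=AN^{-1/(d_x+2)}$. Assume that\\
(a) $f$ has bounded weak derivatives of second order;\\
(b) there is a constant $C_0$ such that, for all $b>0$,
\begin{equation}\label{eq:tail}
\int f(\bx)e^{-bf(\bx)}d\bx\leq C_0/b.
\end{equation}
Then, for all $N>k$,
\begin{equation*}
\left|\E[\hat h(\bX)]-h(\bX)\right|\lesssim N^{-\frac{2}{d_x+2}}\ln N.
\end{equation*}
\end{thm}

\begin{proof}(Outline)
Let $U$ be the probability of the kNN ball around a sample $\bx$. The
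bias is the mean of $-\ln R$, where
$R=U/(f(\bx)c_{d_x}\rho^{d_x})$. Taylor's formula and $\E[U]=k/N$ bound
the conditional mean of $R$ from above. For a lower bound on $R$, we
shrink the ball until the Taylor remainder is smaller than $f(\bx)$. In
both directions, the bias at $\bx$ is at most a constant times
$\ln(1+Ca_N^2/f(\bx))$, which we integrate using (b). The full proof is
in Appendix~\ref{app:kl}.
\end{proof}

Writing the bias as the mean of such a logarithm is
standard~\cite{ksg,jiao,zl}. In~\cite{zl}, this mean is split into a
truncation term, a smoothness term and a tail term. Shrinking the ball
gives a bound that stays valid however small $f(\bx)$ is, so this split
is not needed.

\section{KSG Mutual Information Estimator}\label{sec:ksg}

Let $\bZ=(\bX,\bY)\in\mathbb{R}^{d_x}\times\mathbb{R}^{d_y}$ have joint
pdf $f$ and marginal pdfs $f_X$ and $f_Y$, and put $d_z=d_x+d_y$. The
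mutual information is
\begin{equation*}
I(\bX;\bY)=\E[\iota(\bZ)],\qquad
\iota(\bz)=\ln\frac{f(\bz)}{f_X(\bx)f_Y(\by)}.
\end{equation*}
Take any norms on the two factors, and set
$\norm{\bz}=\max\{\norm{\bx},\norm{\by}\}$. Given independent copies
$\bZ(1),\ldots,\bZ(N)$ of $\bZ$, let $\epsilon(i)$ be the $k$-th
smallest distance from $\bZ(i)$ to the other samples. Define
\begin{equation}\label{eq:nx}
n_x(i)=\#\{j:\norm{\bX(j)-\bX(i)}<\epsilon(i)\},
\end{equation}
and define $n_y(i)$ likewise. The KSG estimator is
$\hat I(\bX;\bY)=\frac1N\sum_{i=1}^N J(i)$, in which
\begin{equation*}
J(i)=\psi(N)+\psi(k)-\psi(n_x(i)+1)-\psi(n_y(i)+1).
\end{equation*}
The index $j=i$ is counted in \eqref{eq:nx} in~\cite{zl}, but not
in~\cite{ksg}. Our proof covers both conventions.

\begin{assum}\label{ass:ksg}
There are constants $M$, $C_e$ and $C_0$ such that\\
(a) the Hessians of $f$, $f_X$ and $f_Y$ have operator norm at most $M$
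everywhere;\\
(b) the conditional pdfs are at most $C_e$, that is,
$f(\bz)\leq C_e\min\{f_X(\bx),f_Y(\by)\}$;\\
(c) $\int f(\bz)e^{-bf(\bz)}d\bz\leq C_0/b$ for all $b>0$.
\end{assum}

These are parts (d) and (e), and the first inequality of part (c), of
Assumption~1 in~\cite{zl}. That assumption also lists upper bounds on
the three pdfs and tail conditions on the marginals, which we do not
need to impose. The following theorem therefore contains
\cite[Theorem~4]{zl}, which is stated for $k>1$.

\begin{thm}\label{thm:ksg}
Fix $k\geq1$. If Assumption~\ref{ass:ksg} holds, then for all
$N\geq2k$,
\begin{multline*}
\left|\E[\hat I(\bX;\bY)]-I(\bX;\bY)\right|\\
\lesssim N^{-\frac{2}{d_z+2}}\ln N+N^{-\frac{\min\{d_x,d_y\}}{d_z}}.
\end{multline*}
\end{thm}

\begin{proof}(Outline)
Fix a sample $\bz$ and put $t=f(\bz)$. Let $U$, $p$ and $q$ be the
probabilities of the joint ball and the two marginal balls of radius
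$\epsilon$. Since $\E[\ln U]=\psi(k)-\psi(N)$, the mean of $J$ equals
the mean of $\ln(U/(pq))$ up to two counting errors. Jensen's inequality
bounds these errors.

If $\epsilon$ is below a small multiple of $\sqrt t$, then the volumes
of the balls cancel in $U/(pq)$, and its logarithm is
$\iota(\bz)+\mathcal{O}(\epsilon^2/t)$. Otherwise
$U\gtrsim t^{1+d_z/2}$, and the trivial bound $|J|\lesssim\ln N$ is
enough. Taking moments of $U$ bounds the bias at $\bz$ by a decreasing
function of $t$. Under (c), the mean of this function is at most a
constant times its integral over $(0,1)$. The full proof is in
Appendix~\ref{app:ksg}.
\end{proof}

We now compare this proof with the one in~\cite{zl}. Splitting $J$ into
three entropy estimators introduces $\ln\epsilon$, which need not be
integrable, so $\epsilon$ is truncated there. The resulting terms call
for the KL theorem, a Chernoff bound on the probability of truncation,
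volume bounds for level sets, moment bounds for the truncated distance,
and separate central and tail regions for each of the three densities.
None of these is used here. Their proof also separates $1/U$ from a
power of the distance by a covariance inequality. That step requires
$\E[1/U]<\infty$, and hence $k>1$. We bound the distance by a power of
$U$ before taking the mean, so only moments of order greater than $-1$
occur.

Several ingredients come from earlier work. The conditional binomial law
of the counts is from~\cite{gov}. The comparison with a ratio of ball
probabilities is used in~\cite{gkov} to prove consistency. Estimates
like \eqref{eq:binom} below appear in~\cite{gkov,zl}. From~\cite{zl} we
keep the Taylor estimate, the first part of Lemma~\ref{lem:tail}, the
density threshold $N^{-2/(d_z+2)}$, and the use of (b) to bound $U/p$. A
radius proportional to $\sqrt f$ also appears in~\cite[Appendix~G]{zl},
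where it serves to check a hypothesis of the variance bound. For the KL
estimator, \cite{jiao} compares $f$ with a power of the ball probability
and then takes Beta moments. What is new here is the pointwise bound
\eqref{eq:local}, and its derivation without the intermediate steps
listed above.

\section{Extension to Heavy Tailed Distributions}\label{sec:heavy}

In both proofs, the tail condition enters only in the final integration.
It can therefore be replaced by the condition, taken from~\cite{zl},
that a random vector $\bW$ with pdf $g$ satisfies
\begin{equation}\label{eq:heavy}
P(g(\bW)\leq t)\leq\mu t^\tau\quad\text{for all }t>0,
\end{equation}
in which $0<\tau\leq1$. Without loss of generality, $\mu\geq1$.

\begin{thm}\label{thm:heavy}
(1) In Theorem~\ref{thm:kl}, replace (b) by \eqref{eq:heavy} for $\bX$.
If $\tau=1$, the conclusion is unchanged. If $\tau<1$, then
\begin{equation*}
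\left|\E[\hat h(\bX)]-h(\bX)\right|\lesssim N^{-\frac{2\tau}{d_x+2}}.
\end{equation*}
(2) In Theorem~\ref{thm:ksg}, replace Assumption~\ref{ass:ksg}(c) by
\eqref{eq:heavy} for $\bZ$. Then
\begin{multline*}
\left|\E[\hat I(\bX;\bY)]-I(\bX;\bY)\right|\\
\lesssim N^{-\frac{2\tau}{d_z+2}}\ln N
+N^{-\frac{\min\{d_x,d_y\}}{d_z}}.
\end{multline*}
\end{thm}

\begin{proof}(Outline)
We integrate the same pointwise bounds against $\tau t^{\tau-1}dt$
instead of $dt$. The integrals are evaluated in
Appendix~\ref{app:heavy}.
\end{proof}

This contains Theorems~6 and~7 of~\cite{zl}. For $\tau<1$, part (1)
removes a factor $\ln N$ from their Theorem~6.

\section{Conclusion}\label{sec:conclusion}

We have given short proofs of the bias bounds of Zhao and Lai for the
KSG estimator and the truncated KL estimator, for every fixed $k\geq1$.
In each case, the bias at a point is bounded by a decreasing function of
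the density at that point, with no tail assumption. The rates for light
and heavy tails are integrals of this function.

\appendices

\section{Three elementary facts}\label{app:facts}

Let $\bW$ have pdf $g$ on $\mathbb{R}^n$, and fix a norm whose unit ball
has volume $c_n$. For a fixed point $\bw$, write
$u(r)=P(\norm{\bW-\bw}<r)$. Under either smoothness assumption of this
paper, each pdf has a version with Lipschitz gradient, and we always use
that version.

\begin{lem}\label{lem:taylor}
If $\nabla g$ is Lipschitz, then there is a constant $K$ such that, for
all $\bw$ and all $r>0$,
\begin{equation*}
\left|\frac{u(r)}{c_nr^n}-g(\bw)\right|\leq Kr^2.
\end{equation*}
In particular, $g\leq K+1/c_n$.
\end{lem}

\begin{proof}
By Taylor's formula and the equivalence of norms,
$|g(\bw+\mathbf{v})-g(\bw)-\nabla g(\bw)^T\mathbf{v}|
\leq K\norm{\mathbf{v}}^2$. Average over $\norm{\mathbf{v}}<r$. The
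linear term vanishes by symmetry. For the last claim, take $r=1$.
\end{proof}

\begin{lem}\label{lem:tail}
(1) If $g$ satisfies \eqref{eq:tail}, then \eqref{eq:heavy} holds with
$\tau=1$.

(2) Under \eqref{eq:heavy}, every nonincreasing function
$\phi:(0,\infty)\to[0,\infty)$ satisfies
\begin{equation*}
\E[\phi(g(\bW))]\leq\mu\int_0^1\phi(t)\,\tau t^{\tau-1}dt.
\end{equation*}
\end{lem}

\begin{proof}
(1) Since $\mathbf{1}(g\leq t)\leq e^{1-g/t}$, we have
$P(g(\bW)\leq t)\leq eC_0t$.

(2) Suppose that $\phi$ is the indicator of an interval with endpoints
$0$ and $s\leq\infty$. The left side is at most $\min\{1,\mu s^\tau\}$,
and the right side equals $\mu\min\{1,s^\tau\}$. A general $\phi$ is an
integral of such indicators, namely
$\phi=\int_0^\infty\mathbf{1}(\phi>a)\,da$.
\end{proof}

The third fact is classical; see, e.g.,~\cite{biau}.

\begin{lem}\label{lem:beta}
Draw $N-1\geq k$ independent copies of $\bW$, and let $\epsilon$ be the
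$k$-th smallest of their distances to $\bw$. Put $U=u(\epsilon)$ and
$T=NU$. Then, for each fixed $s>-1$,
\begin{equation}\label{eq:beta}
\E[\ln U]=\psi(k)-\psi(N),\qquad \E[T^s]\lesssim1.
\end{equation}
Given $\epsilon$ and the indices of the $k$ nearest copies, the other
$N-k-1$ copies are independent, each with the law of $\bW$ conditioned
on $\norm{\bW-\bw}>\epsilon$.
\end{lem}

\begin{proof}
Spheres have measure zero, so $u$ is a continuous distribution function.
Hence $U$ is the $k$-th smallest of $N-1$ independent uniform variables,
and has the $\mathrm{Beta}(k,N-k)$ law. Thus
\begin{equation*}
\E[U^s]=\frac{\Gamma(k+s)\Gamma(N)}{\Gamma(k)\Gamma(N+s)}.
\end{equation*}
This is $\mathcal{O}(N^{-s})$, and its derivative at $s=0$ gives
$\E[\ln U]$. Finally, fix the values of any $k$ copies. Up to null sets,
they are the $k$ nearest exactly when each other copy lies beyond the
farthest of them. This condition constrains the other copies separately,
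which proves the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:kl}: bias of the truncated KL
estimator}\label{app:kl}

Write $d=d_x$ and $\delta=N^{-2/(d+2)}$, so that $a_N^2=A^2\delta$ and
$Na_N^d=A^d/\delta$. The entropy is finite, because $f$ is bounded and
Lemma~\ref{lem:tail} applies to $\max\{\ln(1/t),0\}$. Condition on
$\bX(1)=\bx$ with $t=f(\bx)>0$, drop the sample index, and use the
notation of Appendix~\ref{app:facts} with $\bw=\bx$. Put
\begin{equation*}
R=\frac{U}{tc_d\rho^d},\qquad \eta=\frac{Ka_N^2}{t}.
\end{equation*}
By \eqref{eq:beta}, the bias is the average of $-\E[\ln R\mid\bx]$ over
$\bx$.

If $\epsilon\leq a_N$, then $R\leq1+\eta$ by Lemma~\ref{lem:taylor}.
Otherwise $R=T\delta/(c_dA^dt)$. In both cases
$R\leq1+C(1+T)\delta/t$.

For a lower bound, let $s=1/(1+\eta)$. Since $U\geq u(s\rho)$ and
$\rho\leq a_N$, Lemma~\ref{lem:taylor} gives
\begin{equation*}
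R\geq s^d(1-s^2\eta)\geq s^d(1-s\eta)=(1+\eta)^{-(d+1)}.
\end{equation*}
Take logarithms, and apply Jensen's inequality to the upper bound:
\begin{equation}\label{eq:kllocal}
\left|\E[\ln R\mid\bx]\right|\leq(d+1)\ln(1+C\delta/t).
\end{equation}
Now use Lemma~\ref{lem:tail} with $\tau=1$. Since
\begin{equation*}
\int_0^1\ln(1+a/t)\,dt=\ln(1+a)+a\ln(1+1/a),
\end{equation*}
the bias is $\mathcal{O}(\delta\ln N)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ksg}: bias of the KSG
estimator}\label{app:ksg}

Write $d=d_z$, $m=\min\{d_x,d_y\}$ and $\delta=N^{-2/(d+2)}$. Note that
$\delta\geq1/N$, and that $\ln(1/\delta)$ is a constant multiple of
$\ln N$.

Condition on $\bZ(1)=\bz=(\bx,\by)$ with $t=f(\bz)>0$, and drop the
sample index. All expectations before Step~4 are conditional on $\bz$.
Let $u$, $U$ and $T$ be as in Appendix~\ref{app:facts} with $\bw=\bz$,
and put
\begin{equation*}
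p(r)=P(\norm{\bX-\bx}<r),\quad q(r)=P(\norm{\bY-\by}<r).
\end{equation*}
Using only Assumption~\ref{ass:ksg}(a) and (b), we show that the local
bias $\Delta(\bz)=\E[J]-\iota(\bz)$ satisfies
\begin{equation}\label{eq:local}
|\Delta(\bz)|\lesssim\phi_1(t)+\phi_2(t),
\end{equation}
in which $\phi_1$ and $\phi_2$ are the nonincreasing functions
\begin{align*}
\phi_1(t)&=
\begin{cases}
\ln(1/t), & t<\delta,\\
(\delta/t)^{1+2/d}\ln(1/\delta), & t\geq\delta,
\end{cases}\\
\phi_2(t)&=\min\{1,(Nt)^{-m/d}\}.
\end{align*}

By Lemma~\ref{lem:taylor}, the three pdfs are bounded. By (b), both
$f_X(\bx)$ and $f_Y(\by)$ are at least $t/C_e$. Moreover, the counts lie
in $[0,N]$. Hence
\begin{equation}\label{eq:crude}
|\iota(\bz)|\leq C+|\ln t|,\qquad |J|\lesssim\ln N.
\end{equation}
This already proves \eqref{eq:local} for $t<\delta$. In Steps 1--3 we
assume $t\geq\delta$.

\medskip\noindent\textbf{Step 1: small balls.}
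A joint ball is the product of two marginal balls. By
Lemma~\ref{lem:taylor} and (b), each of the ratios
\begin{equation*}
\frac{u(r)}{tc_{d_x}c_{d_y}r^d},\qquad
\frac{p(r)}{f_X(\bx)c_{d_x}r^{d_x}},\qquad
\frac{q(r)}{f_Y(\by)c_{d_y}r^{d_y}}
\end{equation*}
differs from $1$ by at most $Cr^2/t$. Put $r_0=\kappa\sqrt t$, with a
constant $\kappa>0$ so small that the three ratios lie in $[1/2,3/2]$
for $0<r\leq r_0$. For such $r$, (b) gives
$u(r)/p(r)\leq3C_ec_{d_y}r^{d_y}$ and
$u(r)/q(r)\leq3C_ec_{d_x}r^{d_x}$. Since $t$ is bounded, we can decrease
$\kappa$ so that $r_0\leq1$ and these two bounds are at most $1/2$.
Thus, for $0<r\leq r_0$,
\begin{align}
tr^d&\lesssim u(r),\label{eq:mass}\\
\left|\ln\frac{u(r)}{p(r)q(r)}-\iota(\bz)\right|
&\lesssim\frac{r^2}{t},\label{eq:ratio}\\
\max\left\{\frac{u(r)}{p(r)},\frac{u(r)}{q(r)}\right\}
&\leq\min\left\{\frac12,Cr^m\right\}.\label{eq:thin}
\end{align}

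\medskip\noindent\textbf{Step 2: the counts.}
Abbreviate $p=p(\epsilon)$ and $q=q(\epsilon)$. Define the counting
error
\begin{equation*}
e_x=\E[\psi(n_x+1)\mid\epsilon]-\psi(N)-\ln p,
\end{equation*}
and define $e_y$ in the same way from $n_y$ and $q$. In this step we
condition on a value $\epsilon\leq r_0$.

The center and its $k$ nearest neighbors contribute between $0$ and
$k+1$ to $n_x$. By Lemma~\ref{lem:beta}, the other samples contribute
\begin{equation*}
B\sim\mathrm{Binomial}(N-k-1,\theta),\qquad\theta=\frac{p-U}{1-U}.
\end{equation*}
With $\lambda=(N-k)\theta$, we have $\E[B]\leq\lambda$ and
\begin{equation*}
\E\left[\frac1{B+1}\right]=\frac{1-(1-\theta)^{N-k}}{\lambda}
\leq\frac1\lambda.
\end{equation*}
By Jensen's inequality, $\E[\ln(B+1)]\geq\ln\lambda$ and
$\E[\ln(B+k+2)]\leq\ln(\lambda+k+2)$. Since $\psi$ is increasing and
$\ln a-1/a\leq\psi(a)\leq\ln a$ for $a>0$, it follows that
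\begin{equation}\label{eq:binom}
-\frac1\lambda\leq\E[\psi(n_x+1)\mid\epsilon]-\ln\lambda
\leq\frac{k+2}{\lambda}.
\end{equation}
Next, $p-U\leq\theta\leq p$ gives $Np-T-k\leq\lambda\leq Np$, so
\begin{equation*}
0\leq\ln(Np)-\ln\lambda\leq(T+k)/\lambda.
\end{equation*}
Also $|\psi(N)-\ln N|\leq1/N\leq1/\lambda$. Adding the three errors
gives $|e_x|\leq(T+2k+3)/\lambda$. Finally, $N\geq2k$ and $U\leq p/2$
give $\lambda\geq Np/4=Tp/(4U)$. The same argument applies to $e_y$, so
by \eqref{eq:thin},
\begin{equation}\label{eq:count}
|e_x|+|e_y|\lesssim(1+T^{-1})\epsilon^m
\quad\text{if }\epsilon\leq r_0.
\end{equation}

\medskip\noindent\textbf{Step 3: the local bias.}
Consider
\begin{align}
D&=\E[J\mid\epsilon]-\iota(\bz)+\ln U-\psi(k)+\psi(N)\label{eq:D1}\\
&=\ln\frac{U}{pq}-\iota(\bz)-e_x-e_y.\label{eq:D2}
\end{align}
By \eqref{eq:beta}, $\E[D]=\Delta(\bz)$. Let $r=\min\{\epsilon,r_0\}$.
Since $u(r)\leq U=T/N$, inequality \eqref{eq:mass} gives
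\begin{equation}\label{eq:radius}
r\lesssim\left(\frac{T}{Nt}\right)^{1/d},\qquad
\frac{r^2}{t}\lesssim V:=T^{2/d}\left(\frac\delta t\right)^{1+2/d}.
\end{equation}

If $\epsilon\leq r_0$, we insert \eqref{eq:ratio} and \eqref{eq:count}
into \eqref{eq:D2}, and use \eqref{eq:radius} with $r=\epsilon$:
\begin{equation*}
|D|\lesssim V+\left(T^{m/d}+T^{m/d-1}\right)(Nt)^{-m/d}.
\end{equation*}

If $\epsilon>r_0$, then $r^2/t=\kappa^2$, so $V\gtrsim1$. As
$t\geq\delta$, this forces $T\gtrsim1$, and hence
$|\ln U|\lesssim\ln N$. By \eqref{eq:crude} and $\delta\leq t\leq C$,
the other terms of \eqref{eq:D1} are also $\mathcal{O}(\ln N)$.
Therefore
\begin{equation*}
|D|\lesssim\ln N\lesssim V\ln N.
\end{equation*}

In all cases, $|D|$ is at most a constant times the sum of these two
bounds. Each exponent of $T$ in that sum exceeds $-1$, so
\eqref{eq:beta} yields
\begin{equation*}
|\Delta(\bz)|\leq\E[|D|]\lesssim(\delta/t)^{1+2/d}\ln N+(Nt)^{-m/d}.
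\end{equation*}
Since $Nt\geq1$, this is \eqref{eq:local}.

\medskip\noindent\textbf{Step 4: integration.}
By Assumption~\ref{ass:ksg}(c), Lemma~\ref{lem:tail} applies to $\bZ$
with $\tau=1$. Together with \eqref{eq:crude}, it shows that
$\iota(\bZ)$ is integrable. The $J(i)$ are identically distributed, so
the bias equals $\E[\Delta(\bZ)]$. By \eqref{eq:local},
Lemma~\ref{lem:tail} and $m/d\leq1/2$,
\begin{align*}
|\E[\Delta(\bZ)]|
&\lesssim\int_0^1\phi_1(t)\,dt+\int_0^1\phi_2(t)\,dt\\
&\leq\delta+\left(1+\frac d2\right)\delta\ln\frac1\delta+2N^{-m/d}.
\end{align*}
This proves Theorem~\ref{thm:ksg}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

The bounds \eqref{eq:kllocal} and \eqref{eq:local} use no tail
condition, and Lemma~\ref{lem:tail} again makes $\ln f$ integrable. It
remains to integrate these bounds against $\tau t^{\tau-1}dt$.

(1) We use the notation of Appendix~\ref{app:kl}, which already covers
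$\tau=1$. For $\tau<1$, the substitution $t=\delta s$ gives
\begin{equation*}
\int_0^1\ln\Big(1+\frac{C\delta}{t}\Big)t^{\tau-1}dt
\leq\delta^\tau\!\int_0^\infty\ln\Big(1+\frac Cs\Big)s^{\tau-1}ds,
\end{equation*}
and the last integral is finite.

(2) We use the notation of Appendix~\ref{app:ksg}. Direct integration
gives
\begin{align*}
\int_0^1\phi_1(t)\tau t^{\tau-1}dt
&\leq\frac{\delta^\tau}{\tau}
+\Big(1+\frac d2\Big)\delta^\tau\ln\frac1\delta,\\
\int_0^1\phi_2(t)\tau t^{\tau-1}dt
&=N^{-\tau}+\tau N^{-\frac md}\!\int_{1/N}^1t^{\tau-\frac md}\frac{dt}t.
\end{align*}
If $\tau>m/d$, the second line is $\mathcal{O}(N^{-m/d})$. Otherwise
$t^{\tau-m/d}\leq N^{m/d-\tau}$ on $[1/N,1]$, and the second line is at
most $N^{-\tau}(1+\ln N)\lesssim\delta^\tau\ln N$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{peng}
H.~Peng, F.~Long, and C.~Ding, ``Feature selection based on mutual
information: Criteria of max-dependency, max-relevance, and
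min-redundancy,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.},
vol.~27, no.~8, 2005.

\bibitem{darbellay}
G.~A. Darbellay and I.~Vajda, ``Estimation of the information by an
adaptive partitioning of the observation space,'' \emph{IEEE Trans. Inf.
Theory}, vol.~45, no.~4, 1999.

\bibitem{moon}
Y.-I. Moon, B.~Rajagopalan, and U.~Lall, ``Estimation of mutual
information using kernel density estimators,'' \emph{Phys. Rev. E},
vol.~52, no.~3, 1995.

\bibitem{kl}
L.~F. Kozachenko and N.~N. Leonenko, ``Sample estimate of the entropy of
a random vector,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~2, 1987.

\bibitem{ksg}
A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger, ``Estimating mutual
information,'' \emph{Phys. Rev. E}, vol.~69, 066138, 2004.

\bibitem{tsybakov}
A.~B. Tsybakov and E.~C. van der Meulen, ``Root-$n$ consistent
estimators of entropy for densities with unbounded support,''
\emph{Scand. J. Statist.}, vol.~23, no.~1, 1996.

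\bibitem{delattre}
S.~Delattre and N.~Fournier, ``On the Kozachenko--Leonenko entropy
estimator,'' \emph{J. Statist. Plann. Inference}, vol.~185, 2017.
arXiv:1602.07440.

\bibitem{berrett}
T.~B. Berrett, R.~J. Samworth, and M.~Yuan, ``Efficient multivariate
entropy estimation via $k$-nearest neighbour distances,'' \emph{Ann.
Statist.}, vol.~47, no.~1, 2019. arXiv:1606.00304.

\bibitem{jiao}
J.~Jiao, W.~Gao, and Y.~Han, ``The nearest neighbor information
estimator is adaptively near minimax rate-optimal,'' in \emph{Adv.
Neural Inf. Process. Syst.}, 2018. arXiv:1711.08824.

\bibitem{gov}
W.~Gao, S.~Oh, and P.~Viswanath, ``Demystifying fixed $k$-nearest
neighbor information estimators,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~8, 2018. arXiv:1604.03006.

\bibitem{gkov}
W.~Gao, S.~Kannan, S.~Oh, and P.~Viswanath, ``Estimating mutual
information for discrete-continuous mixtures,'' in \emph{Adv. Neural
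Inf. Process. Syst.}, 2017. arXiv:1709.06212.

\bibitem{gorle}
A.~Gorle and T.~Weissman, ``A Poisson transition and bias law for KSG
mutual-information estimation,'' arXiv:2610.37941, 2026.

\bibitem{zl}
P.~Zhao and L.~Lai, ``Analysis of KNN information estimators for smooth
distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, 2020.
arXiv:1810.11571.

\bibitem{biau}
G.~Biau and L.~Devroye, \emph{Lectures on the Nearest Neighbor Method}.
Springer, 2015.

\end{thebibliography}

\end{document}
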